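# MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS: COMMUNICATION ON GENERAL STATE SPACES

Claude

*Autonomous unpublished manuscript*

Ross and Varadarajan showed that, for a finite communicating Markov Decision Process (MDP) with a sample-path constraint, a linear program decides feasibility and stationary policies come arbitrarily close to its value. We extend this theorem to Polish state and action spaces, unbounded costs and several constraints, and we determine exactly when it holds. The model is assumed to satisfy continuity, tightness and local minorization conditions, but no unichain or ergodicity condition. The answer depends on the cost of traveling between regeneration points. If travel can be completed almost surely, every feasible problem has an optimal policy. The value of the linear program is attained for all rewards and costs if and only if, in addition, the travel cost passes a logarithmic integral test. The corresponding necessary and sufficient condition for stationary policies requires travel costs with finite mean. Simple random walks in one, two and three dimensions separate the conditions.

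*Subject classifications:* Dynamic programming, Markov: infinite state, time-average case. Probability, Markov processes: sample-path constraints.

---

Let $\{X_m\}$ and $\{A_m\}$ be the states and actions of an MDP. We seek a policy that maximizes the long-run average reward

$$R:=\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m) \tag{1}$$

while satisfying, with probability one, the constraints

$$C^i:=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c^i(X_m,A_m)\le\alpha_i,\qquad i=1,\dots,I. \tag{2}$$

Ross and Varadarajan (1989, Theorem 2) solved this problem for finite communicating MDPs with $I=1$. A feasible policy exists exactly when the Linear Program (LP) over state-action frequencies is feasible, and stationary policies then approach the LP value. For $I>1$, they obtained $\epsilon$-optimal stationary policies under strict feasibility.

The finite theory has since been developed extensively. Ross and Varadarajan (1991) treated multichain models. Mannor and Tsitsiklis (2005) showed that, in a weakly communicating model, every invariant state-action distribution is an almost sure limit of frequencies. Several objectives were handled by Brázdil et al. (2014) and by Chatterjee, Křetínská and Křetínský (2017). Chatterjee and Doyen (2016) determined what stationary and finite-memory policies can achieve.

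The results known to us for infinite state spaces are of two kinds. Altman and Shwartz (1991), for countable spaces, and Mendoza-Pérez and Hernández-Lerma (2010), for Borel spaces, impose recurrence or ergodicity on *every* stationary policy. They therefore extend the unichain theory. Kurano, Nakagami and Huang (2000), Hernández-Lerma, González-Hernández and López-Martínez (2003), and Yu (2022) solve the LP without that hypothesis, and obtain an optimal *pair* consisting of a policy and an initial distribution. Such a pair may mix several recurrent classes, so it need not satisfy (2) on almost every path, even from its own initial distribution.

This paper treats the communicating case on general spaces. The finite theorem does not carry over as stated: it fails even for a countable model with two actions. We replace it by three results, of which the last two are equivalences.

| Structure | Cost of travel | Conclusion |
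|---|---|---|
| Almost surely communicating | Finite with probability one | Feasible problems have optimal policies (Theorem 1) |
| Log-communicating | Best tail $\psi$ has $\int_1^\infty\psi(t)\,dt/t<\infty$ | Equivalent to attainment of the LP value (Theorem 2) |
| Mean-communicating | Finite mean | Equivalent to the conclusion of Ross and Varadarajan (Theorem 3) |

Theorems 1 and 2 need no strict feasibility. Theorem 2 also extends the attainability result of Mannor and Tsitsiklis. For compact models, and more generally for models that one fully randomized policy keeps stable, the original notion of communication turns out to be enough (Corollary 1).

Several of our tools are borrowed. Regeneration by splitting is due to Nummelin (1978) and Athreya and Ney (1978). The use of empirical and occupation measures follows Borkar (1988) and Hernández-Lerma (1993). Time sharing appears in Ross (1989) and Altman and Shwartz, and with lengthening phases in the finite theory above. The restart argument in Proposition 2 is familiar from games with tail objectives (Gimbert and Horn 2010). To our knowledge, the integral test and the three theorems are new.

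Section 1 gives the model and the definitions, and Section 2 illustrates them with an example. Section 3 relates sample paths and regeneration cycles to the LP. Sections 4, 5 and 6 each treat one communication structure. Section 7 discusses the scope of the results.

## 1. THE PROBLEM ON A GENERAL STATE SPACE

### 1.1. States, Actions and Flows

The state space $S$ and action space $B$ are Polish. The admissible state-action pairs form a closed set $K\subseteq S\times B$ that contains the graph of a Borel map from $S$ to $B$. The law of motion is a Borel kernel $P(dy\mid x,a)$. Policies are Borel, and may be randomized and history dependent. We write $\mathbb P^u_\nu$ for the law of the process under policy $u$ and initial distribution $\nu$.

A *stationary* policy is a kernel $f(da\mid x)$, and its transition kernel is denoted $P_f$. Every finite measure $\mu$ on $K$ can be written as $\pi\otimes f$, where $\pi=\mu_S$ is its state marginal and $f$ is stationary. We put $\mu(h):=\int h\,d\mu$ and

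$$Z_n:=\frac1n\sum_{m=1}^n\delta_{(X_m,A_m)}.$$

**Assumption 1.** The kernel $P$ is weakly continuous. A *weight* $w:K\to[1,\infty)$ is given whose sublevel sets $\{w\le b\}$ are compact.

A Borel function $h$ is *$w$-bounded* if $|h|/w$ is bounded. A measure $\mu$ on $K$ is *invariant* if $\mu P=\mu_S$. A *flow* is an invariant probability measure $z$ with $z(w)<\infty$.

### 1.2. Ports and Arrivals

A *port* $p$ consists of a continuous function $s_p:K\to[0,1]$ and a probability measure $\nu_p$ on $S$ such that

$$P(\cdot\mid x,a)\ge s_p(x,a)\,\nu_p(\cdot)\quad\text{for all }(x,a)\in K.$$

**Assumption 2.** A countable family of ports is given, and every flow $z$ has $z(s_p)>0$ for some $p$ in the family.

We discard every port to which all flows give zero mass. From now on, "port" means a remaining member of the family. Assumptions 1 and 2 are in force throughout.

Assumption 2 always holds when $S$ is countable and discrete: take $s_y(x,a)=P(\{y\}\mid x,a)$ and $\nu_y=\delta_y$ for $y\in S$. It also holds for $S=\mathbb R^d$ if $P(dy\mid x,a)\ge\rho(x,a,y)\,dy$, where $\rho\ge0$ is lower semicontinuous and no $\rho(x,a,\cdot)$ vanishes identically. Indeed, each pair $(x,a)$ then has a neighborhood on which some $s_p$ is positive, and countably many such neighborhoods cover $K$.

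Choose a jointly Borel density $h_p\in[0,1]$ with $h_p(x,a,y)P(dy\mid x,a)=s_p(x,a)\nu_p(dy)$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$. We say that an *arrival at $p$* occurs at epoch $m$ if $U_m<h_p(X_m,A_m,X_{m+1})$. In the countable case this simply means $X_{m+1}=p$.

Let $\mathcal F_m$ be generated by the states and actions through epoch $m$ and by $U_1,\dots,U_{m-1}$. Then

$$\mathbb P(\text{arrival at $p$ at epoch }m,\ X_{m+1}\in D\mid\mathcal F_m)=s_p(X_m,A_m)\,\nu_p(D). \tag{3}$$

We allow policies to use past values of $U$. These are only the controller's own random numbers, and integrating them out gives an ordinary policy with the same state-action law.

Let $\tau_p$ be the epoch of the first arrival at $p$, and let $N_n^p$ be the number of arrivals through epoch $n$. The *travel cost* to $p$ is

$$W_p:=\sum_{m=1}^{\tau_p}w(X_m,A_m).$$

A random epoch $\sigma$ is a *$p$-time* if each event $\{\sigma=m\}$ is the intersection of an event in $\mathcal F_m$ with the event of an arrival at $p$ at epoch $m$.

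### 1.3. The Constrained Problem and Its LP

Put $c^0:=-r$, $C^0:=-R$ and $C:=(C^0,\dots,C^I)$. The problem (1)–(2) is *admissible* if the following two conditions hold.

- **(P1)** Each of $c^0,\dots,c^I$ is lower semicontinuous and $w$-bounded, and $c^i+\epsilon w$ is bounded below for every $\epsilon>0$.
- **(P2)** For each $\beta\in\mathbb R^{I+1}$ there is a finite $b(\beta)$ such that, under every policy and initial distribution, $\limsup Z_n(w)\le b(\beta)$ almost surely on $\{C\le\beta\}$.

Condition (P2) holds if $w$ is bounded. It holds if $c^i-\delta w$ is bounded below for some $i$ and some $\delta>0$, as with a holding cost. It also holds if all policies keep $\limsup Z_n(w)$ below a common constant. Only admissible problems are considered.

A policy is *feasible* if, from every initial state, (2) holds and $R>-\infty$ almost surely.

**Definition 1.** A feasible policy $v$ is *optimal* [*$\epsilon$-optimal*] *with value $t$* if

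(i) under every policy and initial distribution, the event that (2) holds and $R>t$ has probability zero;

(ii) under $v$, from every initial state, $R=t$ [$R\ge t-\epsilon$] almost surely.

**Program $Q$**

$$t_0:=\sup z(r)\quad\text{over flows $z$ with } z(c^i)\le\alpha_i,\quad i=1,\dots,I.$$

The feasible set is also denoted $Q$. It is *strictly feasible* if some flow satisfies all $I$ inequalities strictly.

### 1.4. Communication Structures and Facts

For ports $p$ and $q$, define the nonincreasing function

$$\psi_{pq}(t):=\inf_u\mathbb P^u_{\nu_p}(W_q>t).$$

**Definition 2.** The MDP is

(i) *almost surely communicating* if, for each port $p$, there is a policy $g_p$ under which $\tau_p<\infty$ almost surely from every initial state;

(ii) *log-communicating* if (i) holds and, for all ports $p,q$,

$$\int_1^\infty\psi_{pq}(t)\,\frac{dt}{t}<\infty; \tag{4}$$

(iii) *mean-communicating* if (i) holds with stationary $g_p$ and, for all ports $p,q$, some policy $u$ has $\mathbb E^u_{\nu_p}[W_q]<\infty$.

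The integral in (4) is at most $\mathbb E^u_{\nu_p}[\log W_q]$ for every $u$, so (iii) implies (ii). By monotonicity, for any $a>0$ and $\theta>1$, condition (4) is equivalent to $\sum_k\psi_{pq}(a\theta^k)<\infty$.

A finite communicating MDP with $w=1$ satisfies (iii), as is seen by choosing actions uniformly at random.

**Fact 1.** The averages of a uniformly bounded martingale difference sequence converge to zero almost surely (Loève 1978). In particular, for any bounded Borel $h$ on $S$ and any port $p$,

$$Z_n(Ph)-Z_n(h)\to0,\qquad N_n^p/n-Z_n(s_p)\to0.$$

**Fact 2.** Let $\sigma$ be a $p$-time and $G\in\mathcal F_m$. Conditionally on $G\cap\{\sigma=m\}$, the process from epoch $m+1$ onward has law $\mathbb P^v_{\nu_p}$ for some policy $v$. If the controller starts a fixed policy afresh at epoch $\sigma+1$, then $v$ is that policy, whatever $G$ and $m$ may be.

To verify Fact 2, note that (3) gives the law of $X_{m+1}$. The conditioning event lies in $\mathcal F_{m+1}$, so it does not affect later transitions. For $v$, take the conditional laws of the later actions given the history since epoch $m+1$.

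## 2. THE THREE STRUCTURES COMPARED

The following model is Example 2 of Ross and Varadarajan (1989), with a random walk inserted between the two states.

**Example 1.** Let $S=\{1,2\}\times\mathbb Z^d$, with actions *stay* and *go*. In state $(j,0)$, *stay* leaves the state unchanged, and *go* leads to $(3-j,e)$, where $e$ is a uniformly chosen neighbor of the origin. In state $(j,y)$ with $y\ne0$, the coordinate $y$ takes a simple random walk step under either action.

Let $e_j$ be the indicator of choosing *stay* in $(j,0)$. With $|y|$ the $\ell^1$ norm, put

$$w=1+|y|,\qquad r=e_1-|y|,\qquad c^1=|y|-e_2,\qquad\alpha_1=-\tfrac12 .$$

This problem is admissible. Under the pure policy *go*, every state is accessible from every other, so the MDP is communicating in the original sense.

The walk needs infinite expected time to reach the origin. Hence no stationary policy has a positive recurrent state with $y\neq0$, and the flows are the mixtures of the two *stay* loops. The ports are $(1,0)$ and $(2,0)$, and $t_0=\frac12$ in every dimension.

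Let $T$ be the first return time of the walk to the origin. Any trip between the ports contains an excursion of the walk, and leaving at once costs at most $T^2$. Thus, for $p\ne q$,

$$\mathbb P(T>t)\le\psi_{pq}(t)\le\mathbb P(T^2>t).$$

Observe also that a path satisfying (2) with $R>0$ visits both ports with positive lower frequency and has $\limsup Z_n(w)\le\frac32$.

*Dimension one.* Here $\mathbb P(T>t)$ is of order $t^{-1/2}$, so the MDP is log-communicating. By Theorem 2, an optimal policy earns $\frac12$. No stationary policy puts both ports in one positive recurrent class, so every feasible stationary policy has $R\le0$.

*Dimension two.* The MDP is almost surely communicating. However, $\mathbb P(T>t)\sim\pi/\log t$ (Dvoretzky and Erdős 1951), so (4) fails. By Proposition 5, every feasible policy has $R\le0$ almost surely. Moving to $(2,0)$ and remaining there is optimal, and its value is $0<t_0$.

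*Dimension three.* From $(1,0)$, the constraint forces the controller to choose *go*. The walk then has positive probability of never returning. No feasible policy exists, although $Q$ is strictly feasible.

## 3. PRELIMINARY RESULTS

Nothing in this section requires communication. We begin with the standard pathwise bound.

**Proposition 1.** *Under any policy and initial distribution, almost surely on $\{\limsup Z_n(w)<\infty\}$, there is a flow $z$ with $z(c^i)\le C^i$ for $i=0,\dots,I$, and a port $p$ with $\limsup Z_n(s_p)>0$. Consequently, almost surely, if (2) holds and $R>-\infty$, then some $z\in Q$ has $z(r)\ge R$.*

**Proof.** Fix a countable measure-determining family of bounded continuous functions on $S$. Consider a path on which Fact 1 holds for all of them and $b:=\limsup Z_n(w)<\infty$.

By Assumption 1, $\{Z_n\}$ is tight. Let $z$ be a weak limit point. Since $w$ is lower semicontinuous, $z(w)\le b$. Since $Ph$ is continuous, $z(Ph)=z(h)$ for every $h$ in the family. Thus $z$ is a flow.

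By (P1), $z(c^i)\le z(c^i+\epsilon w)\le C^i+\epsilon b$ for every $\epsilon>0$. Assumption 2 and the continuity of $s_p$ give the required port. The last statement follows by applying (P2) to the countably many integer vectors $\beta$. ∎

For a stationary policy $f$ and a port $p$, define the *cycle measure*

$$\mu^{f,p}(h):=\mathbb E^f_{\nu_p}\sum_{m=1}^{\tau_p}h(X_m,A_m).$$

In terms of the killed kernel

$$L(x,\cdot):=\int f(da\mid x)\,\big[P(\cdot\mid x,a)-s_p(x,a)\nu_p(\cdot)\big],$$

we have $\mu^{f,p}=\xi\otimes f$, where $\xi:=\sum_{n\ge0}\nu_pL^n$.

Suppose that $\mu^{f,p}(w)<\infty$. Then $\tau_p<\infty$ almost surely, so $\mu^{f,p}(s_p)=1$ by (3). Hence $\xi P_f=\xi L+\nu_p=\xi$. The normalization $z$ of $\mu^{f,p}$ is therefore a flow, which we call *simple*.

Under $\mathbb P^f_{\nu_p}$, the state-action segments between successive arrivals at $p$, called *cycles*, are independent and identically distributed by Fact 2. The strong law gives

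$$Z_n(h)\to z(h)\quad\mathbb P^f_{\nu_p}\text{-almost surely, for each $w$-bounded }h. \tag{5}$$

**Lemma 1.** *Let $\mu=\pi\otimes f$ be invariant, with $\mu(w)<\infty$ and $\mu(s_p)>0$. Then $\mu-\mu(s_p)\mu^{f,p}$ is a nonnegative invariant measure that gives zero mass to $s_p$.*

**Proof.** Invariance says that $\pi=\pi L+\mu(s_p)\nu_p$. Iterating gives $\pi\ge\mu(s_p)\xi$. In particular $\mu^{f,p}(w)<\infty$, so $\mu^{f,p}$ is invariant and $\mu^{f,p}(s_p)=1$. ∎

**Lemma 2.** *Every flow $z$ is a finite or countable convex combination of simple flows. Hence there are finite convex combinations $z'$ of simple flows along which $z'(h)\to z(h)$ for every $w$-bounded $h$.*

**Proof.** Write $z=\pi\otimes f$ and enumerate the ports. At each port $p$ in turn, if the current remainder gives positive mass to $s_p$, subtract the multiple of $\mu^{f,p}$ specified by Lemma 1. Each remainder again has the form $\pi'\otimes f$.

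The remainders decrease to an invariant measure that has finite $w$-integral and gives zero mass to every $s_p$. By Assumption 2, this measure is zero. For the second statement, truncate the resulting series and normalize. ∎

The next lemma replaces a nonstationary round trip by a stationary policy with a single regeneration cycle.

**Lemma 3.** *Start any policy from $\nu_p$, and let $\sigma$ be a $p$-time. Define*

$$\mu(h):=\mathbb E\sum_{m=1}^{\sigma}h(X_m,A_m).$$

*If $\mu(w)<\infty$, then $\mu/\mu(1)$ is a simple flow.*

**Proof.** Both $X_1$ and $X_{\sigma+1}$ have law $\nu_p$, and $\{\sigma\ge m\}\in\mathcal F_m$. Hence $\mu$ is invariant. Also $\mu(s_p)\ge1$, because $\mu(s_p)$ is the expected number of arrivals at $p$ through epoch $\sigma$.

Write $\mu=\pi\otimes f$, and define $L$ and $\xi$ from $f$ and $p$. By Lemma 1, $\eta:=\pi-\mu(s_p)\xi$ is a finite nonnegative measure with $\eta L=\eta$. We must show that $\eta=0$.

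We first prove that $\pi\ll\xi$. Let $\lambda_m$ be the law of $(X_m,A_m)$ restricted to $\{\sigma\ge m\}$, so that $\mu=\sum_m\lambda_m$. The state marginal of $\lambda_1$ is $\nu_p\le\xi$.

Suppose that $(\lambda_m)_S\ll\xi$, and let $N$ be a $(\xi\otimes f)$-null set. The set $D$ of states $x$ at which $f(\cdot\mid x)$ charges the $x$-section of $N$ is $\xi$-null. Thus $\lambda_m(D\times B)=0$. Moreover, $N\setminus(D\times B)$ is null for $\pi\otimes f\ge\lambda_m$. It follows that $\lambda_m\ll\xi\otimes f$, and so

$$(\lambda_{m+1})_S\le\lambda_mP\ll\xi P_f=\xi .$$

By induction, $\pi\ll\xi$.

The functions $L^n1$ decrease with $n$, and $\xi(L^n1)$ is the tail of a convergent series. Hence $L^n1\to0$ almost everywhere for $\xi$, and therefore for $\eta$. Dominated convergence gives $\eta(S)=\eta(L^n1)\to0$. ∎

## 4. THE ALMOST SURELY COMMUNICATING CASE

In this section the MDP is almost surely communicating. We first show that a simple flow can be realized from any initial state.

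**Lemma 4.** *Let $z$ be the simple flow associated with $f$ and $p$. There is a policy under which, from every initial state, $Z_n(c^i)\to z(c^i)$ almost surely for $i=0,\dots,I$. It can be taken stationary if $g_p$ is stationary.*

**Proof.** Let $G$ be the Borel set of initial states from which the stated convergence holds almost surely under $f$. By (5), $\nu_p(G)=1$. The convergence does not depend on the first epoch, so $P_f(x,G)=1$ for $x\in G$.

Use $g_p$ until the state enters $G$, and use $f$ thereafter. Entrance occurs almost surely, at the latest one epoch after the first arrival at $p$. If $g_p$ is stationary, the same process is generated by the stationary policy that equals $f$ on $G$ and $g_p$ elsewhere. ∎

The next two propositions show that whatever can be achieved with positive probability can be achieved almost surely, and that the achievable bounds form a closed set.

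**Proposition 2.** *Suppose that $\mathbb P(C\le\beta)>0$ for some policy and initial distribution. Then there are a policy and a port $p$ such that, from every initial state, almost surely $C\le\beta$ and there are infinitely many arrivals at $p$.*

**Proof.** By (P2) and Proposition 1, there is a port $p$ for which

$$E:=\{C\le\beta,\ \limsup Z_n(s_p)>0\}$$

has positive probability. This event is unchanged when finitely many initial epochs are deleted. By Fact 1, it entails infinitely many arrivals at $p$ almost surely. Conditioning on a suitable value of $\tau_p$ and using Fact 2, we obtain a policy $v$ with $\delta:=\mathbb P^v_{\nu_p}(E)>0$.

A *trial* runs $v$ from $\nu_p$ and is abandoned as soon as $\mathbb P^v_{\nu_p}(E\mid\mathcal F_n)<\delta/2$. Under $\mathbb P^v_{\nu_p}$, the probability that $E$ occurs and this threshold is crossed is at most $\delta/2$. A trial therefore lasts forever with probability at least $\delta/2$. By Lévy's zero-one law, $E$ occurs almost surely in a trial that lasts forever.

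Now use $g_p$ until an arrival at $p$, and then begin a trial. Whenever a trial is abandoned, start this procedure afresh. By Fact 2, almost surely some trial lasts forever. ∎

**Proposition 3.** *Let $h_0,h_1,\dots$ be a finite or infinite list of real Borel functions on $K$, and let $\beta_0,\beta_1,\dots$ be real numbers. Suppose that, for each $k\ge1$, there are a policy $u_k$ and a port $p_k$ such that, from every initial state, almost surely there are infinitely many arrivals at $p_k$ and*

$$\limsup Z_n(h_i)\le\beta_i+1/k\quad\text{for all }i\le k.$$

*Then one policy gives $\limsup Z_n(h_i)\le\beta_i$ for all $i$, almost surely from every initial state.*

**Proof.** Under $u_k$, the variable

$$D_k:=\max_{i\le k}\ \sup_{n\ge0}\ \sum_{m=1}^n\big[h_i(X_m,A_m)-\beta_i-2/k\big]$$

is almost surely finite. For $k\ge2$, choose $M_k\ge1$ such that $D_k>M_k$ has probability at most $2^{-k}$ under $u_k$ started from $\nu_{p_{k-1}}$.

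In stage $k$, start $u_k$ afresh and let it run for at least $k(M_2+\dots+M_{k+1})$ epochs. End the stage at the next arrival at $p_k$. Every stage ends almost surely.

By Fact 2 and the Borel–Cantelli lemma, for all large $k$, the partial sums defining $D_k$, taken within stage $k$, are at most $M_k$. Let $k_m$ be the stage containing epoch $m$. For fixed $i$ and for $n$ in stage $k+1$,

$$\sum_{m=1}^n\big[h_i(X_m,A_m)-\beta_i\big]\le O(1)+(M_2+\dots+M_{k+1})+\sum_{m=1}^n\frac2{k_m},$$

where the first term depends only on $i$ and the path. The middle term is at most $n/k$, and the last is $o(n)$. ∎

**Theorem 1.** *Let the MDP be almost surely communicating. Suppose that, for some policy and initial distribution, there is positive probability that (2) holds and $R>-\infty$. Then there is an optimal policy, and its value $t^*$ is at most $t_0$. For $I=1$, a feasible policy exists if and only if $Q$ is nonempty.*

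**Proof.** Let $t^*$ be the supremum of all $t$ such that $\{C\le(-t,\alpha)\}$ has positive probability for some policy and initial distribution. By hypothesis there is at least one such number, say $t_1$. Condition (P2) with $\beta=(-t_1,\alpha)$, together with the $w$-boundedness of $r$, shows that $t^*<\infty$. Part (i) of Definition 1 holds with $t=t^*$.

Apply Proposition 2 to $\beta=(-t^*+1/k,\alpha)$ for each $k$, and then apply Proposition 3. This gives a feasible policy with $R\ge t^*$ almost surely, which is therefore optimal. Proposition 1 shows that $Q$ is nonempty and $t^*\le t_0$.

Finally, let $I=1$ and $z\in Q$. One of the simple flows in the decomposition of $z$ has cost at most $\alpha_1$. Lemma 4 turns it into a feasible policy. ∎

## 5. THE LOG-COMMUNICATING CASE

To realize a mixture of simple flows, the process must keep traveling among them. A bounded number of trips in each doubling of elapsed time is enough for any fixed accuracy, and at least one trip in each bounded number of doublings is necessary. The next two propositions make this precise and lead to (4).

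**Proposition 4.** *Let the MDP be log-communicating. Let $z$ be a flow and $\mathcal H$ a countable family of $w$-bounded functions. There is a policy under which, from every initial state, almost surely $Z_n(h)\to z(h)$ for all $h\in\mathcal H$.*

**Proof.** First suppose that $z$ is a finite convex combination of simple flows. Write

$$z=\sum_{j=1}^Ja_j\mu_j,\qquad a_j>0,\qquad\mu_j:=\mu^{f_j,p_j}, \tag{6}$$

and put $p_{J+1}:=p_1$. Fix $\theta>1$.

Use $g_{p_1}$ until an arrival at $p_1$, and then proceed in rounds $k=1,2,\dots$. In round $k$, perform the following steps for $j=1,\dots,J$.

*Step 1.* Use $f_j$ for $\lceil a_j\theta^k\rceil$ cycles at $p_j$.

*Step 2.* Travel to $p_{j+1}$ with a policy whose travel cost from $\nu_{p_j}$ exceeds $\theta^{k/2}$ with probability at most $\psi_{p_jp_{j+1}}(\theta^{k/2})+2^{-k}$. If no arrival occurs within $\lceil\theta^{k/2}\rceil$ epochs, switch to $g_{p_{j+1}}$.

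Every trip ends almost surely, so there are infinitely many arrivals at $p_1$. Since $w\ge1$, the switch in Step 2 does not change the stated probability. By (4), these probabilities are summable. Almost surely, then, the total weight of the trips in the first $k$ rounds is $O(\theta^{k/2})$.

Let $n_k$ be the last epoch of round $k$, and put $\Theta_k:=\theta+\dots+\theta^k$. For each $j$, the cycles of type $j$ from all rounds form one independent and identically distributed sequence, by Fact 2. There are $a_j\Theta_k+O(k)$ of them in the first $k$ rounds. The strong law gives, for each $w$-bounded $h$,

$$\frac{n_kZ_{n_k}(h)}{\Theta_k}\to\sum_{j=1}^J a_j\mu_j(h)=z(h)\quad\text{almost surely}. \tag{7}$$

In particular, $n_k/\Theta_k\to1$.

Put $\tilde h:=h-z(h)$. For $n_k\le n\le n_{k+1}$,

$$n|Z_n(\tilde h)|\le n_k|Z_{n_k}(\tilde h)|+n_{k+1}Z_{n_{k+1}}(|\tilde h|)-n_kZ_{n_k}(|\tilde h|).$$

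Applying (7) to $\tilde h$ and $|\tilde h|$, and using $\Theta_{k+1}/\Theta_k\to\theta$, we obtain

$$\limsup|Z_n(h)-z(h)|\le(\theta-1)\,z(|\tilde h|). \tag{8}$$

Now let $z$ be any flow. List the functions $\pm h$, $h\in\mathcal H$, as $h_0,h_1,\dots$, and put $\beta_i:=z(h_i)$. Given $k$, Lemma 2 provides a finite combination $z'$ with $z'(h_i)\le\beta_i+1/(2k)$ for $i\le k$. Apply the construction above to $z'$, with $\theta$ so close to $1$ that the bound (8) is at most $1/(2k)$ for these functions. The hypothesis of Proposition 3 is satisfied, and the result follows. ∎

For the converse, define

$$H_{pq}:=\{\limsup Z_n(w)<\infty,\ \liminf Z_n(s_p)>0,\ \liminf Z_n(s_q)>0\}.$$

**Proposition 5.** *If $H_{pq}$ has positive probability for some policy and initial distribution, then (4) holds for $p$ and $q$.*

**Proof.** By Fact 1, there is an integer $\ell\ge2$ such that, with positive probability,

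$$N_n^p>n/\ell,\qquad N_n^q>n/\ell,\qquad Z_n(w)\le\ell\qquad\text{for all }n\ge\ell. \tag{9}$$

On this event, $N^p_{\ell n}>n$ and $N^q_{\ell n}>n$ for every $n\ge1$. Each interval $(n,\ell n]$ therefore contains arrivals at both ports.

Let $\sigma_k$ be the first arrival at $p$ in $(\ell^{2k},\ell^{2k+1}]$, with $\sigma_k=\infty$ if there is none. This is a $p$-time. Let $G_k$ be the event that $\sigma_k<\infty$, that the next arrival at $q$ after $\sigma_k$ occurs by epoch $\ell^{2k+2}$, and that the weight accumulated from epoch $\sigma_k+1$ through that arrival is at most $\ell^{2k+3}$. The event (9) is contained in every $G_k$.

The events $G_1,\dots,G_{k-1}$ belong to $\mathcal F_{\ell^{2k}+1}$, and $\sigma_k\ge\ell^{2k}+1$. Fact 2 and the definition of $\psi_{pq}$ give

$$\mathbb P(G_k\mid G_1\cap\dots\cap G_{k-1})\le1-\psi_{pq}(\ell^{2k+3}).$$

Hence $\prod_k[1-\psi_{pq}(\ell^{2k+3})]>0$, so $\sum_k\psi_{pq}(\ell^{2k+3})<\infty$. This is equivalent to (4). ∎

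A single constraint is enough to force $H_{pq}$.

**Lemma 5.** *For any ports $p,q$, there is an admissible problem with $I=1$, with $Q$ strictly feasible and with $0<t_0\le1$, for which $C^1\le\alpha_1$ and $R>0$ together imply $H_{pq}$.*

**Proof.** By averaging two flows, choose a flow $z$ with $z(s_p)>0$ and $z(s_q)>0$. Choose $\delta>0$ with $\delta z(w)<\min\{z(s_p),z(s_q)\}$. Put

$$r:=s_p-\delta w,\qquad c^1:=\delta w-s_q,\qquad\alpha_1:=\tfrac12z(c^1)<0.$$

Condition (P1) holds, and so does (P2), because $c^1\ge\delta w-1$. The flow $z$ is strictly feasible and has $z(r)>0$. Finally, $C^1<0$ gives $\limsup Z_n(w)\le1/\delta$ and $\liminf Z_n(s_q)>0$, while $R>0$ gives $\liminf Z_n(s_p)>0$. ∎

**Theorem 2.** *The following statements are equivalent.*

(a) *The MDP is log-communicating.*

(b) *For every admissible problem, with any number of constraints, a feasible policy exists if and only if $Q$ is nonempty. In that case there is an optimal policy with value $t_0$.*

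(c) *For every admissible problem with $I=1$ and $Q$ strictly feasible, and every $\epsilon>0$, there is an $\epsilon$-optimal policy with value $t_0$.*

(d) *For every flow $z$, there is a policy under which, from every initial state, almost surely $Z_n\to z$ weakly and $Z_n(w)\to z(w)$.*

*When these hold and $Q$ is nonempty, $t_0$ is finite and is attained in $Q$.*

**Proof.** Assume (a). For each $z\in Q$, Proposition 4 gives a feasible policy with $R=z(r)$. Thus, if $Q$ is nonempty, Theorem 1 gives an optimal policy with finite value $t^*=t_0$. Proposition 1 shows that $t_0$ is attained in $Q$, and that no feasible policy exists when $Q$ is empty. This proves (b), which implies (c).

Proposition 4 also gives (d). Take for $\mathcal H$ the function $w$ and a countable convergence-determining family of bounded continuous functions on $K$.

Conversely, fix ports $p,q$. Under (c), use the problem of Lemma 5 with $\epsilon=t_0/2$. Under (d), use a flow that gives positive mass to both $s_p$ and $s_q$. In either case we obtain a policy under which $H_{pq}$ holds almost surely from every initial state. By Fact 1, this policy can serve as $g_p$. Proposition 5 gives (4). ∎

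## 6. THE MEAN-COMMUNICATING CASE

A stationary policy cannot make its trips progressively rarer. Its travel costs must therefore have finite mean.

**Proposition 6.** *If $f$ is stationary and $\mathbb P^f_{\nu_p}(H_{pq})=1$, then $\mathbb E^f_{\nu_p}[W_q]<\infty$.*

**Proof.** By Fact 1, the $k$th arrival at $p$ occurs at an epoch that is almost surely $O(k)$. The total weight of the first $k$ cycles is then also $O(k)$. The cycle weights are nonnegative, independent and identically distributed, so the strong law shows that their mean is finite.

Let $V_j$ be the total weight of cycles $2j-1$ and $2j$. Let $Y_j$ be the indicator of an arrival at $q$ during cycle $2j-1$. We group the cycles in pairs because $Y_j$ may depend on the first state of cycle $2j$. By Fact 2, the pairs $(V_j,Y_j)$ are independent and identically distributed.

If $\mathbb P(Y_1=1)$ were zero, Fact 2 would show that no cycle contains an arrival at $q$, contrary to $H_{pq}$. Summing the $V_j$ through the first $j$ with $Y_j=1$ and using Wald's identity, we find

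$$\mathbb E^f_{\nu_p}[W_q]\le\frac{\mathbb E[V_1]}{\mathbb P(Y_1=1)}<\infty.\qquad∎$$

**Proposition 7.** *Let the MDP be mean-communicating. For every flow $z$, there are simple flows $z_N$ with $z_N(c^i)\to z(c^i)$ for $i=0,\dots,I$.*

**Proof.** By Lemma 2, we may assume that $z$ has the form (6). Start from $\nu_{p_1}$. For $j=1,\dots,J$, use $f_j$ for $\lceil Na_j\rceil$ cycles at $p_j$, and then travel to $p_{j+1}$ with a fixed policy whose expected travel cost is finite.

This tour ends at a $p_1$-time. By Fact 2, its expected occupation measure is

$$\sum_{j=1}^J\lceil Na_j\rceil\mu_j+\zeta,$$

where $\zeta$ accounts for the trips, does not depend on $N$, and has $\zeta(w)<\infty$. By Lemma 3, the normalization $z_N$ of this measure is simple. As $N\to\infty$, we have $z_N(h)\to z(h)$ for every $w$-bounded $h$. ∎

**Theorem 3.** *The following statements are equivalent.*

(a) *The MDP is mean-communicating.*

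(b) *Consider any admissible problem with $Q$ nonempty, in which either $I=1$ or $Q$ is strictly feasible. For every $\epsilon>0$, there is an $\epsilon$-optimal stationary policy with value $t_0$.*

(c) *The conclusion of* (b) *holds whenever $I=1$ and $Q$ is strictly feasible.*

**Proof.** Assume (a). By Theorem 2, $t_0$ is finite and is attained at some $z^*\in Q$. Part (i) of Definition 1 holds with $t=t_0$, by Proposition 1.

Suppose first that $Q$ is strictly feasible. Mixing $z^*$ with a small multiple of a strictly feasible flow gives a strictly feasible flow with reward greater than $t_0-\epsilon$. By Proposition 7, some simple flow has the same two properties. Lemma 4 gives the required stationary policy.

Suppose next that $I=1$ and $Q$ is not strictly feasible. Then every flow has cost at least $\alpha_1$. All the simple flows in the decomposition of $z^*$ must therefore have cost exactly $\alpha_1$, and one of them has reward at least $t_0$. Lemma 4 gives a stationary policy that is exactly optimal. This proves (b), which implies (c).

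Finally, assume (c) and fix ports $p,q$. Apply (c) to the problem of Lemma 5 with $\epsilon=t_0/2$. We obtain a stationary policy under which $H_{pq}$ holds almost surely from every initial state. It serves as a stationary $g_p$, and Proposition 6 gives the finite expected travel cost. ∎

The following condition uses only accessibility with positive probability and the stability of one policy.

**Corollary 1.** *Let $K=S\times B$. Suppose that, for every state $x$ and port $p$, some policy has $\mathbb P_x(\tau_p<\infty)>0$. Let $g$ be the policy that draws each action from a fixed distribution $\gamma$ with full support on $B$. Suppose that, under $g$, $\limsup Z_n(w)<\infty$ almost surely from every initial state. Then the MDP is mean-communicating, and the conclusions of Theorems 1–3 all hold.*

*The condition on $g$ is automatic when $S$ and $B$ are compact and $w=1$.*

**Proof.** Fix a port $p$, and put

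$$\bar s(x):=\int s_p(x,a)\,\gamma(da),\qquad V:=\sum_{n\ge0}2^{-n-1}P_g^n\bar s.$$

The function $V$ is bounded and continuous, and $2V=\bar s+P_gV$.

Suppose that $V(x)=0$. Then $s_p(x,a)=0$ and $PV(x,a)=0$ for $\gamma$-almost every $a$, and hence for every $a$ by continuity. Under any policy, therefore, the process never leaves $\{V=0\}$ and has no arrival at $p$ there. The accessibility hypothesis forces $V>0$ everywhere.

It follows that $V$ is bounded away from zero on each compact set $\{w\le b\}$. Under $g$, on almost every path, one such set has $Z_n$-mass at least $\frac12$ for all large $n$. Thus $\liminf Z_n(V)>0$.

Fact 1 gives $Z_n(P_gV)-Z_n(V)\to0$ and $Z_n(\bar s)-Z_n(s_p)\to0$. Together with $2V=\bar s+P_gV$, this shows that $Z_n(s_p)-Z_n(V)\to0$. Hence every $H_{pq}$ holds almost surely under $g$ from every initial state. Take $g_p=g$ and apply Proposition 6. ∎

## 7. DISCUSSION AND CONCLUSION

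For finite communicating MDPs, Theorems 1 and 3 recover the theorem of Ross and Varadarajan (1989) and its version for several strictly feasible constraints. In that setting the three structures of Definition 2 coincide. Example 1 shows that on a countable space they differ from one another and from the original definition.

### 7.1. The Number of Constraints

With one constraint, almost sure communication is enough for the LP to decide feasibility. With two constraints, log-communication becomes necessary as well as sufficient. To see this, add to the problem of Lemma 5 the constraint with $c^2=-r$ and $\alpha_2=-z(r)$. The set $Q$ remains nonempty, and any feasible policy realizes $H_{pq}$ almost surely from every state. Proposition 5 then applies.

Strict feasibility cannot be dropped from Theorem 3(b) when $I>1$, as Ross and Varadarajan already observed for finite models. Theorem 2 shows that this obstruction concerns only stationarity.

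### 7.2. Remaining Questions

When (4) fails, Theorem 1 still provides an optimal policy in the almost surely communicating case, but we have no general formula for its value. We have also used a one-step minorization throughout. Models that regenerate only over several steps, and deterministic dynamics on a continuum, need not satisfy Assumption 2 and are not covered.
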